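\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\title{\textbf{The Optimal Bias Exponent of Order-Invariant\\ Online Updating Robust Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Updating Huber Robust Regression (UHR) compresses a data stream into two running sums. If a fraction $\eps$ of the batches is displaced by a distance $R$, its estimate can move by about $\eps R$. We determine how far better summaries can reduce this bias. We consider all estimators of $p$ coefficients that, like UHR, are regression equivariant, ignore the order of the batches, and keep a continuous state of $m$ real numbers. Suppose that all local estimates lie within $R$ of the target and that all but a fraction $\eps\le1/(30p)$ lie within $\Delta>0$. For fixed $m\ge p$, as the number of batches grows, the smallest worst-case error is of order $\Delta+R\eps^{\gamma}$, where $\gamma=1$ for $m<2p$ and $\gamma=1+\lfloor m/2\rfloor/p$ for $m\ge2p$. When $\eps$, $\Delta$ and $R$ are known, this order is attained by the mean or by running sums of complex exponentials. Requiring scale equivariance as well forces $\gamma=1$ for every $m$. We also drop continuity, for updates that do not depend on the length of the stream. If an order-invariant equivariant estimator confuses even two different multisets of collinear shifts of a batch, then its asymptotic bias is unbounded as $R\to\infty$.
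\end{abstract}

\noindent\textbf{Keywords:} online updating; Huber regression; maximum bias; memory lower bound; order invariance

\section{Introduction}

\subsection{Background}

An online updating method reads a stream one batch at a time and keeps only a short summary of the past. \citet{tao} make such a method robust by fitting a Huber regression to each batch and averaging the fits with Gram matrices as weights. Their estimator, UHR, handles heavy-tailed errors inside a batch. The averaging step is linear, however, so a faulty batch acts on the final estimate in proportion to its displacement.

A natural repair is to accumulate more features of each batch, or different ones. This preserves the advantages of UHR: the storage is fixed, and the answer does not depend on the order of arrival. We ask how much robustness any such repair can deliver.

\subsection{Related Works}

Estimators built from sums of batch summaries include those of \citet{linxi} and \citet{wang}, and the cumulative estimating equation estimator of \citet{schifano}. Renewable estimators \citep{luosong} instead summarize each batch around the current estimate and in general depend on the order. \citet{cao} extend that approach to abnormal batches.

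Maximum bias and breakdown are classical measures of robustness \citep{huber,donoho}. The classical lower bounds for them, such as those of \citet{he}, place no limit on storage. With limited storage, the remedian \citep{remedian} and the quantile summary of \citet{gk} give robust estimates that depend on the order. \citet{dkpp} give streaming algorithms for independent samples from a contaminated distribution.

The closest lower bounds concern quantiles. \citet{munro} treat exact selection, and \citet{cv} prove a tight bound for approximate quantiles. Both restrict the algorithm to storing and comparing items, which excludes even the running sums of UHR. On a finite universe, arithmetic does better than comparisons \citep{gupta}. \citet{wagstaff} bound the number of continuous additive features needed to represent certain set functions exactly. We know of no earlier bound on the best bias attainable with a given number of arbitrary continuous features.

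Several of our tools come from elsewhere. Passing to the quotient by indistinguishable inputs is the idea behind the reduction of turnstile algorithms to linear sketches \citep{ganguly,lnw}. The Borsuk--Ulam theorem is the standard obstruction to continuous encodings \citep{devore}. Finite-dimensional translation-invariant spaces consist of exponential polynomials \citep{anselone}, and our structural step resembles the classification of location families with low-dimensional sufficient statistics \citep{ferguson}. Our construction is related to analog codes that wind a curve around a torus \citep{vaish} and to robust estimation from the empirical characteristic function \citep{bahmani}.

\subsection{Motivations}

A lower bound for one family of features leaves open that another family does better. This concern is real here, since oscillating features turn out to beat every scale-equivariant summary of fixed size. We therefore make no assumption on the form of the updates.

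The paper has two main contributions. The first is the exact exponent of $\eps$ in the asymptotic minimax bias of continuous, order-invariant, equivariant estimators (Theorems~\ref{upper} and~\ref{lower}). In one dimension, each further pair of stored numbers gains exactly one factor of $\eps$. The second needs no continuity (Theorem~\ref{forget}). In one dimension, an order-invariant equivariant estimator whose updates do not use the stream length, and whose asymptotic bias is bounded uniformly in $R$, must retain the whole multiset of shifts applied to a repeated batch.

Section 2 defines the class of estimators and presents the construction. Section 3 proves the bounds. Section 4 gives examples, one of which shows that order invariance cannot be dropped. Section 5 concludes.

\section{Methodology}

\subsection{Notation and Maximum Bias}

We write $\|\cdot\|$ for the maximum norm, $e_l$ for the coordinate vectors, and $u\cdot v=\sum_l u_lv_l$. A batch is a pair $D=(\mathbf X,\mathbf y)$ in which $\mathbf X$ has $p$ linearly independent columns. For $a\in\R^p$ put $D+a=(\mathbf X,\mathbf y+\mathbf Xa)$. Let $\widehat\theta(D)$ be the Huber regression estimate. If there are several, take the one closest in Euclidean distance to the least squares estimate. Then $\widehat\theta(D+a)=\widehat\theta(D)+a$. For a stream $D_1,\dots,D_b$ with local estimates $z_t=\widehat\theta(D_t)$, UHR is
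\begin{equation}\label{uhr}
\widehat\theta^{uhr}=\Big(\sum_{t=1}^b\mathbf X_t^T\mathbf X_t\Big)^{-1}\sum_{t=1}^b\mathbf X_t^T\mathbf X_tz_t .
\end{equation}

An \emph{online estimator with $m$ registers} starts from a fixed state $s_0$ and computes
\[
s_t=F_{b,t}(s_{t-1},D_t)\in\R^m,\qquad T_b=H_b(s_b).
\]
The maps may depend on $b$ and on all parameters below. We allow the output $*$, meaning that no estimate is returned. It counts as an infinite error and is fixed by shifts and rescalings. We use three conditions.

\medskip
(C1) \emph{Continuity.} For every batch $D$, the state after $D+u_1,\dots,D+u_t$ is a continuous function of $(u_1,\dots,u_t)$.

(C2) \emph{Order invariance.} Permuting the batches does not change $T_b$.

(C3) \emph{Regression equivariance.} $T_b(D_1+a,\dots,D_b+a)=T_b(D_1,\dots,D_b)+a$ for all $a\in\R^p$.
\medskip

Some condition like (C1) is needed when registers are counted, because one real number can encode the whole stream. Conditions (C2) and (C3) concern only the output, so the state need not be a sum. UHR satisfies all three with $m=p(p+3)/2$.

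Fix $0<\eps<1/2$ and $0<\Delta\le R$. A stream is \emph{admissible for $\theta$} if $\|z_t-\theta\|\le R$ for all $t$, and $\|z_t-\theta\|\le\Delta$ for all but at most $\eps b$ values of $t$. The maximum bias is
\[
\B(T_b)=\sup\{\|T_b-\theta\|:\ \theta\in\R^p,\ \text{the stream is admissible for }\theta\}.
\]
Throughout, we put
\begin{equation}\label{gamma}
k=\lfloor m/2\rfloor,\qquad
\gamma=\begin{cases}1,& m<2p,\\ 1+k/p,& m\ge2p.\end{cases}
\end{equation}

\subsection{Online Updating Spiral Estimator}

Let $m\ge2p$, $\eps\le1/(30p)$ and $\Delta\le\eps R$. We accumulate $k$ complex exponentials of the local estimates. Their moduli locate $\theta$ to within $O(\eps R)$, and their phases refine the location. Put
\[
\zeta=20p\eps,\qquad N=\tfrac13\zeta^{1-k/p},\qquad
\kappa=\min\Big\{\frac{N}{56\eps R},\ \frac{\eps}{2\pi p\Delta}\Big\}.
\]
Take $w_j=e_j$ for $j\le p$, and choose $w_{p+1},\dots,w_k\in[0,1]^p$ so that
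\begin{equation}\label{dioph}
\text{no $q\in\Z^p$ with $0<\|q\|\le N$ has $\dist(w_j\cdot q,\Z)\le\zeta/2$ for all $j>p$.}
\end{equation}
Such vectors exist. If $N<1$, there is nothing to check. Otherwise draw them independently and uniformly. Each $q$ violates \eqref{dioph} with probability $\zeta^{k-p}$, and there are fewer than $(3N)^p=\zeta^{p-k}$ choices of $q$.

Define $\lambda_j=e_j/R+2\pi i\kappa w_j$ for $j\le p$ and $\lambda_j=2\pi i\kappa w_j$ for $j>p$. The stored features and the fitting criterion are
\begin{equation}\label{features}
M_j=\sum_{t=1}^be^{\lambda_j\cdot z_t},\qquad
d(u)=\max_{j\le k}\big|b^{-1}M_je^{-\lambda_j\cdot u}-1\big| .
\end{equation}

\begin{algorithm}[h]
\caption{Online updating spiral estimator}\label{alg}
\begin{algorithmic}[1]
\State set $M_1=\dots=M_k=0$
\For{$t=1,\dots,b$}
\State compute $z_t=\widehat\theta(D_t)$, and add $e^{\lambda_j\cdot z_t}$ to $M_j$ for each $j$
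\EndFor
\State \textbf{if} $\{u:d(u)\le7\eps\}$ is nonempty, \Return its lexicographically least point
\State \textbf{else if} $M_1\cdots M_p\ne0$, \Return $(R\log|M_j/b|)_{j\le p}$
\State \textbf{else} \Return $*$
\end{algorithmic}
\end{algorithm}

The set in line 4 is compact, because the first $p$ constraints bound the coordinates of $u$. A shift by $a$ multiplies $M_j$ by $e^{\lambda_j\cdot a}$. Hence Algorithm~\ref{alg} satisfies (C1)--(C3) with $2k\le m$ registers. The next proof shows that lines 5 and 6 are never reached on an admissible stream.

\section{Properties and Limits of Online Updating Estimators}

\subsection{Attainable Bias}

\begin{theorem}\label{upper}
Let $m\ge p$, $0<\eps\le1/(30p)$ and $0<\Delta\le R$. For every $b$ there is an online estimator with $m$ registers that satisfies (C1)--(C3) and
\[
\B(T_b)\le\beta:=\max\{32p\Delta,\ 3R(20p\eps)^\gamma\}.
\]
\end{theorem}

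\begin{proof}
The mean of the $z_t$ uses $p$ registers and has bias at most $\Delta+\eps R$. This suffices if $m<2p$ or $\Delta>\eps R$. Otherwise use Algorithm~\ref{alg}, and let the stream be admissible for $\theta$.

If $\|z_t-\theta\|\le\Delta$, then $|\lambda_j\cdot(z_t-\theta)|\le\Delta/R+2\pi p\kappa\Delta\le2\eps$. For every $t$ we have $|e^{\lambda_j\cdot(z_t-\theta)}|\le e$. Thus
\[
d(\theta)\le e^{2\eps}-1+\eps(e+1)\le7\eps ,
\]
and the output also satisfies $d(T_b)\le7\eps$.

Put $v=T_b-\theta$. Then $e^{\lambda_j\cdot v}=(1+\xi)/(1+\xi')$ with $|\xi|,|\xi'|\le7\eps\le1/2$, so $\lambda_j\cdot v$ lies within $28\eps$ of $2\pi i\Z$. Taking real and imaginary parts gives
\[
\|v\|\le28\eps R,\qquad \dist(\kappa w_j\cdot v,\Z)\le5\eps\quad(j\le k).
\]
The first $p$ phase conditions give $q\in\Z^p$ with $\|\kappa v-q\|\le5\eps$. Since $N\ge1/3$, we have $\|q\|\le N/2+5\eps\le N$. For $j>p$ we have $\dist(w_j\cdot q,\Z)\le5\eps+5p\eps\le\zeta/2$. So $q=0$ by \eqref{dioph}, and
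\[
\|v\|\le5\eps/\kappa=\max\{2.1\,p^{-2}R\zeta^{1+k/p},\ 10\pi p\Delta\}\le\beta .\qedhere
\]
\end{proof}

This protection can be added to UHR without changing its behavior on clean data. Let $T_b^\dagger$ be the projection of $\widehat\theta^{uhr}$ onto the cube $\{u:\|u-T_b\|\le2\beta\}$, with $T_b^\dagger=*$ if $T_b=*$. It satisfies (C1)--(C3) with $m+p(p+3)/2$ registers, and $\B(T_b^\dagger)\le3\beta$.

\begin{proposition}\label{eff}
Fix $\eps,\Delta,R$. Suppose that the observations $(\mathbf x,y)$ are i.i.d., that $E\mathbf x\mathbf x^T$ is finite and positive definite, and that $\theta_0$ uniquely minimizes the population Huber criterion. Suppose that the batches have full rank and that their sizes satisfy $\sum_t1/n_t\to0$. Then $P(T_b^\dagger=\widehat\theta^{uhr})\to1$.
\end{proposition}

The condition on the sizes follows from condition (N5) of \citet{tao}.

\begin{proof}
Let $\rho$ be the Huber loss, and fix $\delta>0$. The difference $\rho(y-\mathbf x^T\theta)-\rho(y-\mathbf x^T\theta_0)$ is convex in $\theta$ and has a square-integrable Lipschitz constant. Its mean is bounded away from zero on $\{\|\theta-\theta_0\|=\delta\}$. Apply Chebyshev's inequality at the points of a fine finite net of this set, and to the average Lipschitz constant. With probability $1-O(1/n_t)$, the batch average is positive on the whole set, and convexity then gives $\|z_t-\theta_0\|<\delta$. A union bound yields $\max_t\|z_t-\theta_0\|\to0$ in probability.

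The ratio of the trace of $\sum_t\mathbf X_t^T\mathbf X_t$ to its least eigenvalue is bounded in probability, so \eqref{uhr} is consistent. With probability tending to one, both $T_b$ and $\widehat\theta^{uhr}$ therefore lie within $\beta$ of $\theta_0$, and the projection has no effect.
\end{proof}

\subsection{Matching Lower Bound}

We call $T_b$ \emph{scale equivariant} if multiplying all responses by $c>0$ multiplies $T_b$ by $c$.

\begin{theorem}\label{lower}
Let $m\ge1$, $0<\eps<1/2$ and $0<\Delta\le R$. For each $b$, let $T_b$ be an online estimator with $m$ registers that satisfies (C1)--(C3). Then
\begin{equation}\label{lb}
\liminf_{b\to\infty}\B(T_b)\ \ge\ \max\Big\{\Delta,\ \ \frac R4\Big(\frac\eps3\Big)^{m/p},\ \ \frac{R}{p(m+1)}\Big(\frac{\eps}{2^{m+4}}\Big)^{\gamma}\Big\}.
\end{equation}
If the $T_b$ are also scale equivariant, then \eqref{lb} holds with $\gamma$ replaced by $1$.
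\end{theorem}

Together with Theorem~\ref{upper}, this shows that the asymptotic minimax bias is of order $\Delta+R\eps^\gamma$ for $m\ge p$ and $\eps\le1/(30p)$. The constants depend only on $m$ and $p$.

The proof attaches to the estimator the space of smooth functions whose sums it preserves. Lemma~\ref{dual} shows that the estimator cannot separate two centers unless this space does. Lemma~\ref{dim} shows that the space has dimension at most $m+1$. We then find two distant centers that it fails to separate.

\paragraph{Collisions.}
Fix a noise-free batch $D=(\mathbf X,\mathbf 0)$. Write $T_b(u_1,\dots,u_b)$ for the output on $D+u_1,\dots,D+u_b$, a stream whose local estimates are the $u_t$. For $x,x'\in(\R^p)^t$, write $x\sim_bx'$ if $T_b(x,v)=T_b(x',v)$ for every $v\in(\R^p)^{b-t}$. Equal states imply $x\sim_bx'$. By (C3), the relation survives a common translation of all entries. By (C2), we may replace $x$ by $x'$ wherever its entries occur in a stream.

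The updates may change with $b$, so we treat all $b$ at once. Choose a free ultrafilter $\mathcal U$ on $\mathbb N$ along which $\B(T_b)$ tends to its lower limit. Let $G$ be the additive group of bounded sequences in $\R^p$, with $\R^p$ embedded as the constant sequences. Let $\Pi:G\to\R^p$ be the limit along $\mathcal U$, and put $G_r=\{g:\|\Pi g\|<r\}$.

A \emph{collision} is a pair $(g,g')\in G^t\times G^t$, for some $t$, whose $b$-th terms are related by $\sim_b$ for every $b\ge t$. Translating all entries of a collision by one element of $G$ gives a collision. Let $U=(-R/2,R/2)^p$. Let $E$ be the space of smooth functions $f:U\to\R$ such that
\begin{equation}\label{defE}
\sum_{i=1}^tf(\Pi g_i)=\sum_{i=1}^tf(\Pi g_i')
\end{equation}
for every collision with all entries in $G_{R/2}$.

\begin{lemma}\label{dual}
Assume only (C2) and (C3), and put $\delta=\min\{\Delta,R/4\}$. There is a constant $L=L(\delta,p)$ with the following property. Let $\|a\|,\|a'\|\le R/4$. Suppose that $|f(a)-f(a')|<2\eps$ for every $L$-Lipschitz $f\in E$ with $|f|\le1$. Then $\liminf_b\B(T_b)\ge\|a-a'\|/2$.
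\end{lemma}

\begin{proof}
\emph{Step 1: an invariant integral.} Every abelian group has an invariant mean, that is, a positive, normalized, translation-invariant linear functional on all its bounded functions \citep{greenleaf}. For a bounded function $H$ on $G$ that vanishes outside some $G_r$, let $\M[H]$ be the mean of $g\mapsto\sum_{n\in\Z^p}H(g+n)$. Then $\M$ is positive and translation invariant, and $|\M[H]|\le C_r\sup|H|$.

The map $\phi\mapsto\M[\phi\circ\Pi]$ is a nonzero, positive, invariant functional on compactly supported continuous functions. By uniqueness of Haar measure, we may normalize $\M$ so that this map is the Lebesgue integral. Fix a smooth probability density $\phi$ supported in $\{\|y\|<\delta\}$, and put $L=\sum_l\int|\partial_l\phi|$.

\emph{Step 2: separation.} Let $V$ be the space of finitely supported signed measures on $G_{3R/4}$, with the $\ell^1$ norm. Write $[g]$ for a unit mass, or for the sum of the unit masses of a tuple. Let $W\subset V$ be spanned by the differences $[g]-[g']$ of collisions with entries in $G_{3R/4}$. Let $\mathcal C$ be the convex hull of $\{[g+a]-[g+a']:g\in G_\delta\}$. We claim that $\dist(\mathcal C,W)<2\eps$.

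If not, the Hahn--Banach theorem gives $F:G_{3R/4}\to[-1,1]$ that annihilates $W$ and satisfies $F(g+a)-F(g+a')\ge2\eps$ on $G_\delta$. Extend $F$ by zero, and define
\[
f(x)=\M\big[g\mapsto\phi(\Pi g-x)F(g)\big],\qquad x\in U .
\]
Difference quotients of $\phi$ and its derivatives converge uniformly, so $f$ is smooth. It is $L$-Lipschitz, and $|f|\le1$. By invariance,
\[
f(\Pi h)=\M\big[g\mapsto\phi(\Pi g)F(g+h)\big]\qquad(h\in G_{R/2}).
\]
Translating a collision in $G_{R/2}$ by $g\in G_\delta$ gives a collision in $G_{3R/4}$. Hence $f$ satisfies \eqref{defE}. The same formula gives $f(a)-f(a')\ge2\eps$, contrary to the hypothesis. This proves the claim.

\emph{Step 3: two streams with the same output.} By the claim, there are a finitely supported probability measure $\mu$ on $G_\delta$, finitely many collisions $(g^l,g'^l)$ and numbers $c_l$ such that
\[
\nu=\mu_a-\mu_{a'}-\sum_lc_l([g^l]-[g'^l])\quad\text{satisfies}\quad\|\nu\|_1<2\eps .
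\]
Here $\mu_a$ is $\mu$ shifted by $a$. We may take all masses and all $c_l$ rational. Exchanging $g^l$ and $g'^l$ where necessary, we may take $c_l\ge0$. Since $\nu$ has total mass zero, its parts $\nu^+$ and $\nu^-$ have the same mass, which is less than $\eps$.

For a common denominator $n$, form the multisets
\[
A=n(\mu_a+\nu^-),\quad A'=n(\mu_{a'}+\nu^+),\quad C=n\sum_lc_l[g^l],\quad C'=n\sum_lc_l[g'^l].
\]
Then $A+C'=A'+C$. Replacing each tuple $g^l$ in $C$ by $g'^l$ therefore turns $A+C$ into $A'+C$. The multiset $C$ reappears and can be used again, so such replacements turn $jA+C$ into $jA'+C$ for every $j\ge0$.

For large $b$, take $j=\lfloor(b-|C|)/|A|\rfloor$. Evaluate both multisets at their $b$-th terms, and pad them with zeros to length $b$. The two streams have the same output. Only finitely many elements of $G$ are involved. So, for all $b$ in a set belonging to $\mathcal U$, every point has norm below $3R/4$ and every point coming from $\mu$ has norm below $\delta$. The points that do not come from $\mu_a$ or $\mu_{a'}$ form a fraction at most $\eps/(1+\eps)+O(1/b)$. For large $b$ in this set, the first stream is admissible for $a$ and the second for $a'$. The common output is at distance at least $\|a-a'\|/2$ from one of the two centers.
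\end{proof}

\begin{lemma}\label{dim}
Under (C1)--(C3), the space $E$ contains the constants, is closed under differentiation, and has dimension at most $m+1$. Its elements extend to entire functions, and translation by $y$ acts on $E$ as $\exp(\sum_ly_l\partial_l)$.
\end{lemma}

\begin{proof}
Constants satisfy \eqref{defE}. Small translates of a collision in $G_{R/2}$ remain in $G_{R/2}$. Differentiating \eqref{defE} with respect to the translation shows that $\partial_lE\subset E$.

Suppose that $1,f_1,\dots,f_{m+1}\in E$ are linearly independent, and put $\mathbf f=(f_1,\dots,f_{m+1})$. Since $U$ is connected, the vectors $\partial_l\mathbf f(x)$ span $\R^{m+1}$. Choose a basis $\partial_{l_i}\mathbf f(x_i)$, $i=1,\dots,m+1$, from among them. For $s\in\R^{m+1}$, let $x(s)$ be the tuple with entries $x_i+s_ie_{l_i}$. By the inverse function theorem,
\[
\Phi(s)=\sum_i\mathbf f(x_i+s_ie_{l_i})
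\]
is defined and injective on a small closed ball around $0$.

For each $b\ge m+1$, the state after $x(s)$ is a continuous map from the boundary sphere of this ball to $\R^m$. The Borsuk--Ulam theorem gives a point $s^{(b)}$ on the sphere such that $x(s^{(b)})$ and $x(-s^{(b)})$ have the same state. These pairs form a collision. The limit $s$ of $s^{(b)}$ along $\mathcal U$ lies on the sphere, and \eqref{defE} gives $\Phi(s)=\Phi(-s)$. This contradicts injectivity, so $\dim E\le m+1$.

Finally, let $\mathbf f$ now list a basis of $E$. Then $\partial_l\mathbf f=J_l\mathbf f$ for commuting real matrices $J_l$. Hence $\mathbf f(x)=\exp(\sum_lx_lJ_l)\mathbf f(0)$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{The first term.} The stream with all $u_t=0$ is admissible for both $\Delta e_1$ and $-\Delta e_1$.

\emph{The second term.} Give $E$ the supremum norm on $U$. The functionals $f\mapsto f(x)-f(0)$, for $x\in U$, have norm at most $2$ and annihilate constants. They therefore lie in a normed space of dimension at most $m$. By comparison of volumes, at most $(3/\eps)^m$ of them can be at mutual distances $\ge2\eps$.

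Take a regular grid in $[-R/4,R/4]^p$ with $\lfloor(3/\eps)^{m/p}\rfloor+1$ points on each axis. It has more than $(3/\eps)^m$ points, so two of them satisfy the hypothesis of Lemma~\ref{dual}. Their distance is at least $(R/2)(\eps/3)^{m/p}$.

\emph{The third term.} Put the commuting operators $\partial_l$ in simultaneous triangular form on the complexification of $E$. Let $d=\dim E\le m+1$, and let $\alpha_j+i\omega_j\in\mathbb C^p$, $j=1,\dots,d$, be the vectors of diagonal entries. One of them is $0$, because $E$ contains the constants. The non-real ones come in conjugate pairs. So there are at most $k$ nonzero frequencies $\omega_j$ up to sign.

Let $h=R/(4(m+1))$, and let $\chi$ be the uniform density on $[-h,h]^p$. Define
\[
\psi_j(y)=\frac{e^{-i\omega_j\cdot y}\chi(y)}{\int e^{\alpha_j\cdot x}\chi(x)\,dx},\qquad
(\Psi_jf)(x)=\int f(x+y)\psi_j(y)\,dy .
\]
The denominator is at least $1$ by Jensen's inequality. Hence $\|\psi_j\|_1\le1$ and
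\begin{equation}\label{shift}
\|\psi_j(\cdot-a)-\psi_j\|_1\le|e^{i\omega_j\cdot a}-1|+p\|a\|/h .
\end{equation}
By Lemma~\ref{dim}, the operators $\Psi_j$ commute and are triangular, and the $j$-th diagonal entry of $\Psi_j$ equals $1$. Thus $\prod_{j\le d}(I-\Psi_j)=0$. Telescoping gives
\[
f=\sum_{j=1}^d\Psi_jf_j,\qquad f_j=\prod_{l<j}(I-\Psi_l)f .
\]
Suppose that $|f|\le1$ on $U$. Then $|f_j|\le2^{j-1}$ on the cube $\|x\|\le R/2-(j-1)h$. If $\|a\|\le R/4$, this cube contains the supports of $\psi_j$ and $\psi_j(\cdot-a)$. By \eqref{shift},
\begin{equation}\label{period}
|f(a)-f(0)|\le(2^{m+1}-1)\Big(\max_j|e^{i\omega_j\cdot a}-1|+p\|a\|/h\Big).
\end{equation}
Put $\eta=2^{-m-1}\eps$. By \eqref{period}, Lemma~\ref{dual} applies to $a$ and $0$ whenever $\|a\|\le\eta h/p$ and $|e^{i\omega_j\cdot a}-1|\le\eta$ for all $j$.

If $k<p$, take $a$ orthogonal to all the $\omega_j$, with $\|a\|=\eta h/p$. If $k\ge p$, divide the unit circle into $Q=\lceil2\pi/\eta\rceil\le8/\eta$ equal arcs. Take a regular grid in $[0,\eta h/p]^p$ with $\lfloor Q^{k/p}\rfloor+1$ points on each axis. It has more than $Q^k$ points, so two of them have their phases in the same arc for each of the at most $k$ frequencies. Their difference $a$ meets both requirements, and $\|a\|\ge(\eta h/p)Q^{-k/p}$. In either case,
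\[
\frac{\|a\|}2\ge\frac{R}{p(m+1)}\Big(\frac\eta8\Big)^\gamma ,
\]
which is the third term of \eqref{lb}.

\emph{Scale equivariance.} Since $D$ is noise free, dilates of collisions are now collisions. Differentiating \eqref{defE} with respect to the dilation shows that $E$ is closed under $x\cdot\nabla$. This operator multiplies the homogeneous Taylor component of degree $n$ by $n$. Since $E$ has finite dimension, each of its elements has only finitely many such components and is a polynomial. All the $\omega_j$ then vanish, and any $a$ with $\|a\|=\eta h/p$ will do.
\end{proof}

\subsection{Estimators without Continuity}

The next result places no condition on how the state is encoded. It applies to floors, hashing and bit packing.

\begin{theorem}\label{forget}
Let the estimators $T_b$ satisfy (C2) and (C3), with an initial state and updates that do not depend on $b$. Suppose that there are a batch $D$, a vector $v\ne0$ and two different multisets $\{r_1,\dots,r_t\}$ and $\{r_1',\dots,r_t'\}$ of real numbers such that
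\[
(D+r_1v,\dots,D+r_tv)\quad\text{and}\quad(D+r_1'v,\dots,D+r_t'v)
\]
lead to the same state. Then, for every $\eps\in(0,1/2)$ and $\Delta>0$,
\[
\lim_{R\to\infty}\ \liminf_{b\to\infty}\ \B(T_b)=\infty ,
\]
where the estimators are held fixed as $R$ grows.
\end{theorem}

\begin{proof}
The two prefixes give the same output under every continuation. By (C3), this remains true after $D$ is shifted so that $\widehat\theta(D)=0$. Rescale $v$ so that $v_l=\|v\|=1$ for some $l$. The $l$-th coordinate of $T_b(D+u_1v,\dots,D+u_bv)$ is a symmetric, translation-equivariant function of $u\in\R^b$, and its maximum bias is at most $\B(T_b)$. The proof of Lemma~\ref{dual} uses only these two properties. So the lemma applies with $p=1$, and the constant pair $(r,r')$ is a collision. For $R\ge4\Delta$, the constant $L$ does not depend on $R$.

Choose an even Schwartz function $K$ with a compactly supported Fourier transform, such that $\int K=1$ and $L\int|yK(y)|\,dy\le\eps/4$. The entire function
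\[
P(\omega)=\sum_{j=1}^t\big(e^{i\omega r_j}-e^{i\omega r_j'}\big)
\]
is not identically zero. It therefore has finitely many real zeros $\omega_1,\dots,\omega_J$ in the support of $\widehat K$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $a$ with $\|K\|_1\sum_j|e^{i\omega_ja}-1|\le\eps$. Fix such an $a$.

Suppose that the hypothesis of Lemma~\ref{dual} fails at $a$ and $0$ for arbitrarily large $R$. The Arzel\`a--Ascoli theorem then gives an $L$-Lipschitz function $f:\R\to[-1,1]$ with $|f(a)-f(0)|\ge2\eps$ and
\[
\sum_j\big(f(x+r_j)-f(x+r_j')\big)=0\qquad\text{for all }x\in\R .
\]
The distributional Fourier transform of $f$ is supported in the zero set of $P$. Hence $f*K$ is a bounded function with spectrum in $\{\omega_1,\dots,\omega_J\}$. It follows that $f*K=\sum_jc_je^{i\omega_jx}$. Each $c_j$ is a mean value of $e^{-i\omega_jx}(f*K)(x)$, so $|c_j|\le\|K\|_1$. Since $|f-f*K|\le\eps/4$, we obtain $|f(a)-f(0)|\le3\eps/2$, a contradiction.

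Lemma~\ref{dual} thus gives $\liminf_b\B(T_b)\ge a/2$ for all large $R$, and $a$ was arbitrarily large.
\end{proof}

\subsection{Memory Complexity}

Theorem~\ref{upper} and the second term of \eqref{lb} have constants that are uniform in $m$. They give the storage needed for a prescribed bias. Let $\eps\le1/(30p)$ and $32p\Delta\le\beta_0<R/4$. Under (C1)--(C3), the least number $m^*$ of registers that achieves asymptotic bias at most $\beta_0$ satisfies
\[
p\,\frac{\log(R/(4\beta_0))}{\log(3/\eps)}\ \le\ m^*\ \le\ 2p\left\lceil\frac{\log(3R/\beta_0)}{\log(1/(20p\eps))}\right\rceil .
\]
For fixed $p$ and $\eps$, the storage therefore grows logarithmically with the size of the outliers.

Theorem~\ref{forget} describes estimators that must serve all $R$ at once. Under (C2) and (C3), with updates independent of $b$, a bounded asymptotic bias requires the state to distinguish all multisets of collinear shifts of a batch. If the shifts take $n$ possible values, there must be at least $\binom{n+t-1}{t}$ states at time $t$. This is as many as for storing the complete histogram.

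\section{Examples}

The following examples are exact calculations. We report no simulations.

\paragraph{Example 1: UHR.}
When the designs are equal, \eqref{uhr} is the mean of the $z_t$. Put $\lfloor\eps b\rfloor$ of them at $Re_1$ and the rest at $0$. The error tends to $\eps R$. For $p=1$, UHR stores two real numbers. The single complex sum in \eqref{features} uses the same storage and achieves order $\Delta+\eps^2R$, and a third register cannot improve the exponent. For $p=4$, the dimension in the simulations of \citet{tao}, UHR stores $14$ numbers. The best exponent with that storage is $\gamma=11/4$.

\paragraph{Example 2: the median.}
The coordinatewise median of the $z_t$ satisfies (C2) and (C3), and its bias is at most $\Delta$ for every $R$. It can be computed from the multiset of local estimates. For $p=1$, the storage required by Theorem~\ref{forget} is therefore also sufficient.

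\paragraph{Example 3: dropping order invariance.}
Let $p=1$ and $\eps<1/8$. We use a continuous version of the algorithm of \citet{misra}. Place nodes at $z_1+2\Delta j$, $j\in\Z$. Each $z_t$ divides a unit mass between its two neighboring nodes by linear interpolation. After each arrival, subtract the sixth largest weight from all weights and truncate at zero. At the end, output the leftmost node of largest weight.

At most five weights $c_j$ remain positive. They are determined by the ten sums $\sum_jc_jj^l$, $0\le l\le9$. Together with $z_1$, these give $11$ registers, and (C1) and (C3) hold.

Each subtraction is made in full from at least six nodes, so no node loses more than $b/6$ in total. The points within $\Delta$ of $\theta$ feed at most three nodes, all within $3\Delta$ of $\theta$. One of these nodes ends with weight at least $(1-\eps)b/3-b/6>\eps b$, while every other node has weight at most $\eps b$. The bias is thus at most $3\Delta$ for every $R$. So (C2) cannot be removed from Theorem~\ref{lower} or Theorem~\ref{forget}.

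\section{Conclusions and Discussions}

Among continuous, order-invariant, regression-equivariant estimators with $m\ge p$ registers, the best asymptotic bias for small $\eps$ is of order $\Delta+R\eps^\gamma$, with $\gamma$ given by \eqref{gamma}. The order $\eps R$ of UHR can be improved by storing oscillating features, and $p(p+3)/2$ further registers preserve its behavior on clean data. The improvement requires giving up scale equivariance, and no fixed number of registers removes the linear dependence on $R$.

Three questions remain. First, the lower bounds are asymptotic in $b$, and the ultrafilter argument gives no explicit stream length at which they take effect. Second, the constants in the sharp-exponent bounds are far apart when $m$ is large. Third, the bias is a worst case over admissible streams. It would be useful to know whether the same exponent holds when the uncorrupted batches are independent draws from a fixed distribution.

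\begin{thebibliography}{99}
\small
\bibitem[Anselone and Korevaar(1964)]{anselone} P.~M. Anselone and J.~Korevaar. Translation invariant subspaces of finite dimension. \emph{Proceedings of the AMS}, 15:747--752, 1964.
\bibitem[Bahmani(2021)]{bahmani} S.~Bahmani. Nearly optimal robust mean estimation via empirical characteristic function. \emph{Bernoulli}, 27(3), 2021.
\bibitem[Cao and Wang(2026)]{cao} W.~Cao and S.~Wang. Renewable online expectile regression for heterogeneous streaming data with abnormal batches. arXiv:2609.33349, 2026.
\bibitem[Cormode and Vesel\'y(2020)]{cv} G.~Cormode and P.~Vesel\'y. A tight lower bound for comparison-based quantile summaries. In \emph{PODS}, 2020. arXiv:1905.03838.
\bibitem[DeVore et~al.(1989)]{devore} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63:469--478, 1989.
\bibitem[Diakonikolas et~al.(2022)]{dkpp} I.~Diakonikolas, D.~Kane, A.~Pensia and T.~Pittas. Streaming algorithms for high-dimensional robust statistics. In \emph{ICML}, 2022.
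\bibitem[Donoho and Huber(1983)]{donoho} D.~L. Donoho and P.~J. Huber. The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184, 1983.
\bibitem[Ferguson(1962)]{ferguson} T.~S. Ferguson. Location and scale parameters in exponential families of distributions. \emph{Annals of Mathematical Statistics}, 33:986--1001, 1962.
\bibitem[Ganguly(2008)]{ganguly} S.~Ganguly. Lower bounds on frequency estimation of data streams. In \emph{CSR}, 2008.
\bibitem[Greenleaf(1969)]{greenleaf} F.~P. Greenleaf. \emph{Invariant Means on Topological Groups and Their Applications}. Van Nostrand, 1969.
\bibitem[Greenwald and Khanna(2001)]{gk} M.~Greenwald and S.~Khanna. Space-efficient online computation of quantile summaries. In \emph{SIGMOD}, 2001.
\bibitem[Gupta et~al.(2024)]{gupta} M.~Gupta, M.~Singhal and H.~Wu. Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847, 2024.
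\bibitem[He and Simpson(1993)]{he} X.~He and D.~G. Simpson. Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Annals of Statistics}, 21:314--337, 1993.
\bibitem[Huber(1964)]{huber} P.~J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35:73--101, 1964.
\bibitem[Li et~al.(2014)]{lnw} Y.~Li, H.~L. Nguyen and D.~P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In \emph{STOC}, 2014.
\bibitem[Lin and Xi(2011)]{linxi} N.~Lin and R.~Xi. Aggregated estimating equation estimation. \emph{Statistics and Its Interface}, 4:73--83, 2011.
\bibitem[Luo and Song(2020)]{luosong} L.~Luo and P.~X.-K. Song. Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{JRSS B}, 82:69--97, 2020.
\bibitem[Misra and Gries(1982)]{misra} J.~Misra and D.~Gries. Finding repeated elements. \emph{Science of Computer Programming}, 2:143--152, 1982.
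\bibitem[Munro and Paterson(1980)]{munro} J.~I. Munro and M.~S. Paterson. Selection and sorting with limited storage. \emph{Theoretical Computer Science}, 12:315--323, 1980.
\bibitem[Rousseeuw and Bassett(1990)]{remedian} P.~J. Rousseeuw and G.~W. Bassett. The remedian: a robust averaging method for large data sets. \emph{JASA}, 85:97--104, 1990.
\bibitem[Schifano et~al.(2016)]{schifano} E.~D. Schifano, J.~Wu, C.~Wang, J.~Yan and M.-H. Chen. Online updating of statistical inference in the big data setting. \emph{Technometrics}, 58:393--403, 2016.
\bibitem[Tao and Wang(2022)]{tao} C.~Tao and S.~Wang. Online updating Huber robust regression for big data streams. arXiv:2209.01718, 2022.
\bibitem[Vaishampayan and Costa(2003)]{vaish} V.~A. Vaishampayan and S.~I.~R. Costa. Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources. \emph{IEEE Transactions on Information Theory}, 49:1658--1672, 2003.
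\bibitem[Wagstaff et~al.(2019)]{wagstaff} E.~Wagstaff, F.~Fuchs, M.~Engelcke, I.~Posner and M.~Osborne. On the limitations of representing functions on sets. In \emph{ICML}, 2019.
\bibitem[Wang et~al.(2022)]{wang} K.~Wang, H.~Wang and S.~Li. Renewable quantile regression for streaming datasets. \emph{Knowledge-Based Systems}, 235:107675, 2022.
\end{thebibliography}

\end{document}
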